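\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Near-Optimality of Baseline Models Against\\ Cumulative Safety Drift in Linear Shared Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shared-control safety filter can resist drift by carrying a model of the unassisted pilot. This paper asks whether some other arbitration logic could do as well with far less memory. The human--plant dynamics are discrete-time, linear, time-invariant and stable, with scalar assistance, a disturbance in the assistance channel, and no unit-circle zero from assistance to workload signals. Safety is a slowly growing budget on the cumulative squared deviation from the unassisted trajectory. Consider any deterministic mechanism with $m$ real states that is continuous while it passes commands. It may be nonlinear and time-varying, and may measure the whole assisted state. Suppose that it passes every request within budget and keeps the deviation below $\kappa^2$ times the budget. We prove that a time-invariant linear model with one quadratic barrier achieves $(1+\eps)\kappa$ in place of $\kappa$, with order $O(\kappa^6\eps^{-9}(m+1)\log^7((2+\tau)/\eps))$, where $\tau$ is the normalized slope of the squared magnitude response. Up to this overhead, a linear frequency-response fit determines the best performance of all such mechanisms. The proof uses a topological attack that erases the mechanism's memory on all time scales at once.
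\end{abstract}

\section{Introduction}

Studies of human--automation interaction have repeatedly found that automation can hide the situation that ought to limit its authority. An autopilot that compensates for a developing fault leaves the flight path looking normal~\cite{norman}, and a sequence of individually unremarkable actions can end in an accident~\cite{woods}. In such cases the present state says little about how far the assistance has moved the system from where the operator alone would have taken it. That information has to be remembered.

Uzun and Yildiz~\cite{uy} showed how this difficulty affects arbitration. Workload constraints that are computed along the assisted trajectory can drift with a faulty automation. Their remedy simulates the human--plant dynamics without assistance and limits the deviation from this baseline by a Gramian barrier, for which disengagement is always feasible. This shows that a baseline model is sufficient. It leaves open whether one is needed. A nonlinear, scheduled or learned mechanism might conceivably summarize its past in a few well-chosen numbers and give the same protection as a much larger model.

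Existing necessity results do not settle this question. The internal model principle~\cite{fw,sontag} starts from exact asymptotic regulation, whereas a safety filter only has to respect an inequality. Work on latent safety filters asks when a certificate survives a given encoding of the state~\cite{latent}. Limits for recurrent networks concern the description length of system classes or the decay of memory~\cite{hutter,wang}. The Borsuk--Ulam argument for nonlinear widths~\cite{dhm} measures the information lost at one instant, but drift accumulates over many instants. Closest in spirit is the theorem that turnstile streaming algorithms can be replaced by linear sketches~\cite{lnw}. Its proof updates and cancels the same coordinate repeatedly, which is impossible when each command is issued once.

This paper proves that, for stable linear dynamics with scalar assistance and a slowly growing budget on cumulative deviation, a linear baseline is nearly optimal. Every deterministic mechanism with $m$ continuously updated states is matched, within a factor $1+\eps$ in drift, by a time-invariant model and one barrier. For fixed drift factor and $\eps$, the order of the model is $m+1$ times a power of the logarithm of a conditioning parameter (Theorem~\ref{thm:main}). The result needs a disturbance in the assistance channel and a frequency response that does not vanish. It concerns cumulative deviation and does not cover the purely pointwise tube of~\cite{uy}. The main new tool, Lemma~\ref{lem:erase}, adapts the Borsuk--Ulam method behind Gromov's waist theorem~\cite{gromov,memarian} to a system that reads its input sequentially. It is combined with a minimax-and-sampling argument in the style of~\cite{ttv} and with Pekarskii's theorem on rational approximation~\cite{pekarskii}. A pilot with reaction delay illustrates the bounds.

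\section{Framework}
\label{sec:framework}

\subsection{Coupled Human--Plant Dynamics}

We consider the sampled human--plant system
\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+B_a(u_t+d_t)+B_rr_t,\qquad t=0,1,\dots,
\end{equation}
where $u_t\in\Reals$ is the applied assistance, $d_t\in\Reals$ is a disturbance such as an actuator offset, and $r_t$ is the reference. The baseline $\bar x$ solves~\eqref{eq:dyn} with the same $x_0$, $r$ and $d$, and with $u=0$. Hence the deviation $e=x-\bar x$ obeys
\[
e_{t+1}=Ae_t+B_au_t,\qquad e_0=0.
\]
As in~\cite{uy}, a matrix $S$ extracts the signals that determine workload. We write
\[
G(z)=S(zI-A)^{-1}B_a,\qquad g(\theta)=\norm{G(\mathrm e^{\mathrm i\theta})}^2 .
\]

\begin{assumption}\label{ass:g}
$A$ is Schur stable and $g(\theta)>0$ for all $\theta$.
\end{assumption}

We scale $S$ so that $\min g=1$, and put $\tau=\max|g'|$ and $\Lambda=\max g\le1+\pi\tau$. The deviation energy caused by a finitely supported input is
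\begin{equation}\label{eq:q}
q(u)=\sum_{t\ge0}\norm{Se_t}^2=\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)\Big|\sum_tu_t\mathrm e^{-\mathrm it\theta}\Big|^2d\theta,
\qquad \norm u^2\le q(u)\le\Lambda\norm u^2 .
\end{equation}
Let $u_{<t}$ agree with $u$ before time $t$ and vanish from then on. With $W_o=A^\tp W_oA+S^\tp S$,
\begin{equation}\label{eq:commit}
q(u_{<t})=\sum_{s<t}\norm{Se_s}^2+e_t^\tp W_oe_t .
\end{equation}
This is the deviation already incurred plus the deviation still to come if the automation disengages at time $t$. The last term is the quantity limited by the barrier of~\cite{uy}.

A \emph{budget} is a positive nondecreasing sequence $E_t$. The main example is the affine budget $E_t=\eta^2+\rho t$ with $\rho\ge0$, which limits the long-run mean square deviation to $\rho$. A sequence $v$ of requested commands is \emph{harmless} if $q(v_{<t})\le E_t$ for all $t$.

\subsection{Arbitration Mechanisms and the Drift Factor}

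\begin{definition}\label{def:mech}
A \emph{mechanism with $m$ states} has a state $z_t\in\Reals^m$, with $z_0$ determined by $x_0$, and observes $o_t=(x_t,r_t,d_t,v_t)$. For each $t$ it has a closed set $\mathcal P_t$ and a continuous map $F_t:\mathcal P_t\to\Reals^m$. If $(z_t,o_t)\in\mathcal P_t$, it \emph{passes} the request: $u_t=v_t$ and $z_{t+1}=F_t(z_t,o_t)$. Otherwise it intervenes, by an arbitrary rule.

The mechanism has \emph{drift factor} $\kappa\ge1$ if, for all $x_0$, $r$ and $d$,
\begin{enumerate}
\item[(i)] it passes every harmless request at all times, and
\item[(ii)] $q(u_{<t})\le\kappa^2E_t$ for every request and every $t$.
\end{enumerate}
\end{definition}

Every system with continuous update and output maps is a mechanism, with $\mathcal P_t=\{u_t=v_t\}$. No smoothness, Lipschitz bound or limit on precision is imposed. Some regularity is unavoidable, since a discontinuous update can store the whole past in one real number. Condition (i) excludes the mechanism that rejects all assistance.

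\subsection{Baseline-Anchored Safety Filter}

Let $\hat G=(\hat A,\hat B,\hat C,\hat D)$ be a real, stable, scalar model of order $k$ that satisfies
\begin{equation}\label{eq:fit}
|\hat G(\mathrm e^{\mathrm i\theta})|^2\le g(\theta)\le\kappa^2|\hat G(\mathrm e^{\mathrm i\theta})|^2\quad\text{for all }\theta .
\end{equation}
Since $|\hat G|^2$ is a ratio of two positive polynomials of degree at most $k$ in $\cos\theta$, finding such a model is a convex feasibility problem in their coefficients. With $\hat W=\hat A^\tp\hat W\hat A+\hat C^\tp\hat C$, $\hat e_0=0$ and $b_0=E_0$, the \emph{anchored filter} is
\begin{subequations}\label{eq:filter}
\begin{align}
\hat e_{t+1}&=\hat A\hat e_t+\hat Bu_t,\\
b_{t+1}&=b_t+E_{t+1}-E_t-(\hat D^2+\hat B^\tp\hat W\hat B)u_t^2-2u_t(\hat D\hat C+\hat B^\tp\hat W\hat A)\hat e_t,\\
u_t&=\text{the point nearest to $v_t$ for which }b_{t+1}\ge0 .
\end{align}
\end{subequations}
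This is the baseline and Gramian barrier of~\cite{uy}, written in deviation coordinates and adapted to a cumulative budget.

\begin{proposition}\label{prop:suff}
In~\eqref{eq:filter}, $u_t=0$ is always feasible. The filter has $k+1$ states and drift factor $\kappa$.
\end{proposition}

\begin{proof}
If $b_t\ge0$, then $u_t=0$ gives $b_{t+1}\ge0$. Let $\hat q$ be the energy~\eqref{eq:q} of $\hat G$. Differencing the analogue of~\eqref{eq:commit} gives $b_t=E_t-\hat q(u_{<t})$, and~\eqref{eq:fit} gives $\hat q\le q\le\kappa^2\hat q$. The first inequality yields (i), and the second yields (ii).
\end{proof}

\section{From Arbitrary Mechanisms to Baseline Models}
\label{sec:converse}

We now prove a converse to Proposition~\ref{prop:suff}. Throughout, $0<\eps\le1/2$, and $C$ denotes an absolute constant whose value may change.

\subsection{Masking the Assisted Trajectory}

A \emph{machine} with $\mu$ states on the horizon $T$ is a recursion $\zeta_{t+1}=f_t(\zeta_t,u_t)$, $0\le t<T$, with continuous $f_t:\Reals^\mu\times\Reals\to\Reals^\mu$ and fixed $\zeta_0$. Its final state is $\Phi(u)$. Given a $T\times T$ matrix $W\succ0$ and $\kappa\ge1$, the machine is \emph{$\kappa$-separating} if
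\[
\Phi(u)=\Phi(u')\ \text{ and }\ u'^\tp Wu'\le1\quad\Longrightarrow\quad u^\tp Wu\le\kappa^2 .
\]
Let $W_T$ be the Toeplitz matrix of $q$ on $\Reals^T$. By~\eqref{eq:q}, $I\preceq W_T\preceq\Lambda I$.

\begin{lemma}\label{lem:mask}
Put $R=\lceil\Lambda/\eps\rceil$, $p=\lceil R^2T(1+\tau)\rceil$ and $T_1=R(T+p)$, and suppose that $E_{t_0+T_1}\le(1+\eps)E_{t_0}$ for some $t_0$. If a mechanism with $m$ states has drift factor $\kappa$, then some machine with $m+1$ states is $\mathrm e^{3\eps}\kappa$-separating for $W_T$.
\end{lemma}

\begin{proof}
Take $x_0=0$, $r=0$ and $d=-v$. Until the first intervention, $x_t=0$ and $o_t=(0,0,-v_t,v_t)$. Each $\mathcal P_t$ is nonempty by (i). Extend $F_t$ continuously to the whole space by Tietze's theorem, and append a state that sums the distances from $(z_t,o_t)$ to $\mathcal P_t$. This extended system has $m+1$ states and is driven by $v$ alone. The request has been passed so far exactly when its last state is zero.

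Place $R$ windows of length $T$ in $[t_0,t_0+T_1)$, separated by gaps of length $p$. The Fourier coefficient of $g$ of index $j\ne0$ has modulus at most $\tau/|j|$. Thus signals $v^i$ and $v^j$ in different windows have $q$-inner product of modulus at most $R^{-2}\norm{v^i}\norm{v^j}$, and
\begin{equation}\label{eq:add}
(1-1/R)\sum_iq(v^i)\le q\Big(\sum_iv^i\Big)\le(1+1/R)\sum_iq(v^i).
\end{equation}

Suppose that the conclusion fails, and let $E_*=E_{t_0}/((1+1/R)(R+\Lambda))$. On any window and from any state, the extended system with its input scaled by $\sqrt{E_*}$ is a machine. Using zero input outside the windows, we can therefore choose successively two signals $v^i,v'^i$ in window $i$ that lead to the same state and satisfy
\[
q(v'^i)\le E_*,\qquad q(v^i)>\mathrm e^{6\eps}\kappa^2E_* .
\]
Every truncation of $v'^i$ has energy at most $\Lambda E_*$ by~\eqref{eq:q}. So $v'=\sum_iv'^i$ is harmless by~\eqref{eq:add}, and it is passed. The request $v=\sum_iv^i$ ends in the same extended state, so it too is passed up to time $t_0+T_1$. But
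\[
q(v)>\mathrm e^{6\eps}\kappa^2\frac{1-\eps}{(1+\eps)^3}E_{t_0+T_1}\ge\kappa^2E_{t_0+T_1},
\]
which contradicts (ii).
\end{proof}

\begin{remark}
The disturbance is used only in this lemma. In the model of~\cite{uy} there is no disturbance, and the pilot is driven by $r-C_px_p$, where $x_p\in\Reals^{n_p}$ is the plant state. Choosing $r=C_px_p$ keeps the pilot at rest, and $x_p$ can be appended to the machine. All lower bounds below then hold for the sampled version of that model, with $m+n_p$ in place of $m$.
\end{remark}

\begin{remark}
The argument of~\cite{dhm} already gives an explicit bound. For even $T\ge2m+4$, let $\chi_1\ge\chi_2\ge\cdots$ be the cosines of the principal angles, in the inner product $q$, between signals on the first and second halves of the horizon. Let $a_j,a_j'$ be the principal vectors. By the Borsuk--Ulam theorem, there is $c\in\Reals^{m+2}$ with $2(1-\chi_{m+2})\norm c^2=1$ such that $\pm\sum c_ja_j$ lead to the same state. Continue both with $\sum c_ja_j'$. For an affine budget we may let $\eps\to0$, and obtain
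\begin{equation}\label{eq:onecut}
\kappa^2\ge\frac{1+\chi_{m+2}}{1-\chi_{m+2}} .
\end{equation}
This uses one instant only. Section~\ref{sec:case} shows that it can be far from the truth.
\end{remark}

\subsection{Memory Erasure on All Time Scales}

Consider a finite rooted forest whose vertices we call \emph{slots}, with an integer $n_i\ge2$ for each slot $i$. A \emph{branch} is a pair $(i,s)$, where $s$ assigns a sign to $i$ and to each ancestor of $i$. The \emph{opposite} branch $(i,\bar s)$ differs only in the sign of $i$. Let $\mathcal X$ be the set of families of unit vectors $a_{i,s}\in\Reals^{n_i}$ with $a_{i,\bar s}=-a_{i,s}$. Let $\mathcal Y$ be the vector space of families $y_{i,s}\in\Reals^{n_i-1}$ with $y_{i,\bar s}=-y_{i,s}$. Let $\Gamma$ be the group of permutations of the branches that preserve slots and commute with restriction to ancestors. It maps opposite branches to opposite branches, so it acts on $\mathcal X$ and $\mathcal Y$ by relabelling.

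When the forest is a path, the following lemma is Gromov's extension of the Borsuk--Ulam theorem~\cite{gromov,memarian}.

\begin{lemma}\label{lem:bu}
Every continuous $\Gamma$-equivariant map $\mathcal X\to\mathcal Y$ has a zero.
\end{lemma}

\begin{proof}
For an element of $\Gamma$ other than the identity, take a slot at which it moves a branch, while fixing all branches of the ancestors of that slot. It sends that branch to its opposite, so it fixes no point of $\mathcal X$. Thus $\mathcal X/\Gamma$ is a closed manifold. Equivariant maps are sections of the bundle $(\mathcal X\times\mathcal Y)/\Gamma$, whose rank is $\dim\mathcal X$.

The map that deletes the last coordinate of every $a_{i,s}$ is equivariant and transverse to zero. Its zeros are the families in which every $a_{i,s}$ is a pole. They form one orbit, because the branches can be relabelled from the roots downwards so that the sign $+$ always carries the north pole. The bundle therefore has mod~$2$ Euler number one, and every continuous section vanishes somewhere.
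\end{proof}

Now let $T=2^J$ with $J\ge1$. A \emph{block} is a dyadic subinterval of $\{0,\dots,T-1\}$, and the \emph{root} is the whole interval. Write $\Reals^\beta$ for the signals supported in the block $\beta$.

\begin{definition}
A \emph{nest} is a family of subspaces $V_\beta\subseteq\Reals^\beta$ such that $V_\beta\subseteq V_\alpha$ for $\beta\subseteq\alpha$, and $V_{\rm root}=\Reals^T$. Its \emph{defect} is $\max_\beta\dim(\Reals^\beta/V_\beta)$. A symmetric bilinear form is \emph{$V$-local} if it vanishes on $V_\alpha\times V_\beta$ whenever $\alpha$ and $\beta$ are disjoint.
\end{definition}

For a random signal $U$, put $\norm U_W=(\Ex\,U^\tp WU)^{1/2}$. The next lemma compares two random signals that differ only in the dependence between disjoint blocks.

\begin{lemma}\label{lem:erase}
Suppose that a machine with $\mu\ge1$ states is $\kappa$-separating for $W$. Let $V$ be a nest, let $P\succeq W$ be $V$-local, let $K_\beta:\Reals^{n_\beta}\to V_\beta$ be linear, and let $u^0\in\Reals^T$. Let $(\xi^+_\beta)$ and $(\xi^-_\beta)$ be two families of random vectors. Assume that, in each family, the vectors along any chain of nested blocks are independent standard Gaussians. Then $U^\pm=u^0+\sum_\beta K_\beta\xi_\beta^\pm$ satisfy
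\begin{equation}\label{eq:erase}
\norm{U^+}_W\le\kappa\norm{U^-}_W+(\kappa+1)\delta,\qquad \delta^2=\mu\sum_\beta\norm{K_\beta}^2,
\end{equation}
where $\norm{K_\beta}$ is the operator norm from the Euclidean norm to the norm defined by $P$.
\end{lemma}

\begin{proof}
\textit{Step 1} (A finite family of signals). Fix a large integer $R$. Give each block with $n_\beta>\mu$ an ordered list of slots of dimension $n_\beta$, divided into $R$ rounds of $n_\beta-\mu$ slots. Other blocks get no slots. The ancestors of a slot of $\beta$ are the earlier slots of $\beta$ and all slots of the blocks that strictly contain $\beta$.

A \emph{history} $h$ for $\beta$ assigns signs to the slots of the blocks that strictly contain it. For $a\in\mathcal X$, a history $h$, and signs $\sigma$ on the slots of $\beta$, put
\[
X_\beta(h,\sigma)=R^{-1/2}\sum_{i\text{ slot of }\beta}a_{i,s(i)},
\]
where $s(i)$ is the restriction of $(h,\sigma)$ to $i$ and its ancestors. Every assignment of signs to all slots gives a signal
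\begin{equation}\label{eq:hybrid}
u=u^0+\sum_\beta K_\beta X_\beta .
\end{equation}
The sample $u_t$ depends only on the signs of blocks that contain $t$.

\textit{Step 2} (A common final state). We choose $a$ so that all signals~\eqref{eq:hybrid} have the same final state, and so that the vectors used in each round are orthonormal for every choice of signs.

Define maps $\Psi_{\beta,h,\sigma}$ and $\bar\Psi_{\beta,h}$ of $\Reals^\mu$, starting with the smallest blocks. If $\beta=\{t\}$, let $\Psi_{\beta,h,\sigma}=f_t(\cdot,u_t)$. Otherwise $(h,\sigma)$ is a history for the left and right halves $\beta_0,\beta_1$, and we let
\[
\Psi_{\beta,h,\sigma}=\bar\Psi_{\beta_1,(h,\sigma)}\circ\bar\Psi_{\beta_0,(h,\sigma)} .
\]
In both cases $\bar\Psi_{\beta,h}$ is the pointwise mean of $\Psi_{\beta,h,\sigma}$ over $\sigma$. Next define entry states, starting with $\zeta_0$ at the root, by
\[
\zeta_{\beta_0,(h,\sigma)}=\zeta_{\beta,h},\qquad
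\zeta_{\beta_1,(h,\sigma)}=\bar\Psi_{\beta_0,(h,\sigma)}(\zeta_{\beta,h}).
\]

A branch $(i,s)$ in $\beta$ determines $h$ and an initial part of $\sigma$. Let $c_{i,s}$ be the mean of $\Psi_{\beta,h,\sigma}(\zeta_{\beta,h})$ over the remaining signs of $\sigma$. Let $y_{i,s}$ list the entries of $c_{i,s}-c_{i,\bar s}$, followed by the inner products of $a_{i,s}$ with the vectors that $s$ selects at the earlier slots of the same round. These are at most $\mu+(n_\beta-\mu-1)$ numbers, which we pad with zeros to length $n_\beta-1$. All of them change sign on the opposite branch. The map $a\mapsto y$ is continuous. It is equivariant, because relabelling only permutes the histories and the terms of each mean. By Lemma~\ref{lem:bu} it has a zero.

At this zero the rounds are orthonormal. Moreover, revealing one more sign of $\sigma$ never changes the conditional mean $c$. Hence
\[
\Psi_{\beta,h,\sigma}(\zeta_{\beta,h})=\bar\Psi_{\beta,h}(\zeta_{\beta,h})\quad\text{for all }\beta,h,\sigma .
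\]
It follows by induction on the length of $\beta$ that, under any signal~\eqref{eq:hybrid} with history $h$, the machine leaves $\beta$ in the state $\bar\Psi_{\beta,h}(\zeta_{\beta,h})$ if it enters in the state $\zeta_{\beta,h}$. At the root, this says that the final state does not depend on any sign.

\textit{Step 3} (Gaussian approximation). Fix $\beta$ and $h$ with $n_\beta>\mu$, and let $\sigma$ be uniform. Complete each round to an orthonormal basis by $\mu$ further vectors with fresh random signs, and add these vectors, scaled by $R^{-1/2}$, to $X_\beta$. The result $X'_\beta$ satisfies $\Ex\norm{X_\beta'-X_\beta}^2=\mu$. It is $R^{-1/2}$ times a sum of $R$ martingale differences, each of length $\sqrt{n_\beta}$ and conditional covariance $I$.

By the martingale central limit theorem for arrays, $X'_\beta$ tends in law to a standard Gaussian as $R\to\infty$, along any sequence of choices of $a$ and $h$. Its second moment is constant, so it also converges in quadratic Wasserstein distance. We can therefore couple $\sigma$ with a standard Gaussian $\xi$ so that, uniformly in $a$ and $h$,
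\begin{equation}\label{eq:couple}
\Ex(X_\beta-\xi)=0,\qquad \Ex\norm{X_\beta-\xi}^2\le\mu+o(1).
\end{equation}
If $n_\beta\le\mu$, then $X_\beta=0$ and~\eqref{eq:couple} is immediate.

\textit{Step 4} (Comparison). Take either family $(\xi^\pm_\beta)$. From the root downwards, draw the signs of $\beta$ from their conditional law given $\xi=\xi_\beta^\pm$ in the coupling for the current history, using fresh randomness. Call the resulting signal~\eqref{eq:hybrid} $\hat U^\pm$.

The vector $\xi_\beta^\pm$ is independent of the Gaussians and signs of the blocks that strictly contain $\beta$, so~\eqref{eq:couple} holds conditionally on them. The errors $K_\beta(X_\beta-\xi_\beta^\pm)$ of distinct nested blocks are therefore uncorrelated. The errors of disjoint blocks are $P$-orthogonal, since $P$ is $V$-local. As $W\preceq P$,
\[
\norm{\hat U^\pm-U^\pm}_W\le\delta+o(1).
\]
Suppose that $\norm{U^-}_W+\delta<1$. For large $R$, some signal~\eqref{eq:hybrid} then has $u^\tp Wu\le1$. By Step~2 and separation, all of them have $u^\tp Wu\le\kappa^2$. Letting $R\to\infty$ gives $\norm{U^+}_W-\delta\le\kappa$. Applying this to all positive multiples of $(u^0,(K_\beta))$ yields $\norm{U^+}_W-\delta\le\kappa(\norm{U^-}_W+\delta)$.
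\end{proof}

\subsection{Extraction of a Quadratic Form of Low Rank}

The error in Lemma~\ref{lem:erase} is measured in a local upper bound $P$ for $W$. We use the lemma to improve that same upper bound. Iteration then makes the cost logarithmic in $\Lambda$.

\begin{lemma}\label{lem:improve}
Suppose that a machine with $\mu\ge1$ states is $\kappa$-separating for $W$, and that $P\succeq W$ is local for a nest $V$ of defect $k$. Then some form $P'$, local for a nest of defect at most $k+C\kappa^6\eps^{-8}\mu J^3$, satisfies
\[
W\preceq P'\preceq(1+\eps)\kappa^2W+\eps P .
\]
\end{lemma}

\begin{proof}
Use $P$ as the inner product on $\Reals^T$, and identify forms with self-adjoint operators. Then $P=I$, $W\preceq I$, and the spaces $V_\beta$ of disjoint blocks are orthogonal. Put
\[
\lambda=(1+\eps)\kappa^2,\qquad \gamma=\eps/(20\kappa),\qquad N=\lceil\mu J/\gamma^2\rceil .
\]
Call a nest $V'$ a \emph{refinement} if $V'_\beta\subseteq V_\beta$ and $\dim(V_\beta/V_\beta')\le JN$ for all $\beta$. Let $\mathcal Q$ be the set of forms of norm at most $\gamma^{-2}$ that are local for some refinement. We claim that for all $\Sigma_\pm\succeq0$ with $\tr(\Sigma_++\Sigma_-)=1$ there is $Q\in\mathcal Q$ with
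\begin{equation}\label{eq:game}
\tr Q(\Sigma_+-\Sigma_-)\ge\tr W\Sigma_+-\lambda\tr W\Sigma_--\eps/8 .
\end{equation}

\textit{Step 1} (Choice of a refinement). Let $\Pi_\beta$ be the orthogonal projection onto $V_\beta$. Let $H_\beta\subseteq V_\beta$ be spanned by $N$ leading eigenvectors of $\Pi_\beta\Sigma_+\Pi_\beta$, with $H_\beta=V_\beta$ if $\dim V_\beta\le N$. Define
\[
V'_\beta=V_\beta\cap\bigcap_{\beta\subseteq\alpha\ne{\rm root}}H_\alpha^\perp .
\]
This is a refinement. Its projections satisfy $\norm{\Pi'_\beta\Sigma_+\Pi'_\beta}\le\tr(\Pi_\beta\Sigma_+)/N$ for $\beta\ne{\rm root}$. Blocks of equal length have orthogonal spaces $V_\beta$, so
\begin{equation}\label{eq:light}
\mu\sum_{\beta\ne{\rm root}}\norm{\Pi'_\beta\Sigma_+\Pi'_\beta}\le\mu J/N\le\gamma^2 .
\end{equation}

The right side of~\eqref{eq:game} is at most $1$. So the claim holds if the functional $Q\mapsto\tr Q(\Sigma_+-\Sigma_-)$ has norm at least $\gamma^2$ on the space of $V'$-local forms. Otherwise, by the Hahn--Banach theorem, it is represented on that space by $\Delta_+-\Delta_-$, where $\Delta_\pm\succeq0$ and $\tr(\Delta_++\Delta_-)\le\gamma^2$. We show that $Q=0$ then satisfies~\eqref{eq:game}.

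\textit{Step 2} (Two Gaussian signals). Let $U^+=Y+Z$, where $Y$ and $Z$ are independent centred Gaussians with covariances $\Sigma_+$ and $\Delta_-$. Let $U^-$ be a centred Gaussian with covariance $\Sigma_-+\Delta_+$. Every $V'$-local quadratic form has the same mean under $U^+$ and $U^-$.

Let $D_\beta$ be the orthogonal complement of $V'_{\beta_0}\oplus V'_{\beta_1}$ in $V'_\beta$, with $D_\beta=V'_\beta$ for singletons. These spaces are mutually orthogonal, and $V'_\alpha=\bigoplus_{\beta\subseteq\alpha}D_\beta$. A subscript $\beta$ on a signal denotes its component in $D_\beta$. If $a\in D_\alpha$ and $a'\in D_\beta$ with $\beta\subseteq\alpha$, then the symmetrized product of $\langle a,\cdot\rangle$ and $\langle a',\cdot\rangle$ is $V'$-local, because no two disjoint blocks contain $\alpha$ and $\beta$ respectively. Hence the components along any chain have the same joint law under $U^+$ and $U^-$.

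Obtain $\xi_\beta^\pm$ by whitening, on its range, the innovation $U_\beta^\pm-\Ex[U_\beta^\pm\mid U_\alpha^\pm,\ \alpha\supsetneq\beta]$, using the same linear map for both signs. Along every chain these vectors are independent standard Gaussians. Expanding each component in the innovations of its chain gives
\[
U^\pm=\sum_\alpha(K_\alpha+K'_\alpha)\xi_\alpha^\pm,\qquad
K_\alpha=\Pi'_\alpha\Ex[Y(\xi_\alpha^+)^\tp],\quad
K'_\alpha=\Pi'_\alpha\Ex[Z(\xi_\alpha^+)^\tp].
\]
Since $K_\alpha\xi_\alpha^+=\Ex[\Pi'_\alpha Y\mid\xi^+_\alpha]$, we have $\norm{K_\alpha}^2\le\norm{\Pi'_\alpha\Sigma_+\Pi'_\alpha}$. The terms $K'_\alpha\xi^\pm_\alpha$ are independent for distinct nested blocks and orthogonal for disjoint blocks. Bessel's inequality along each chain therefore gives
\begin{equation}\label{eq:bessel}
\Ex\Big\|\sum_\alpha K'_\alpha\xi_\alpha^\pm\Big\|^2
=\sum_\beta\sum_{\alpha\supseteq\beta}\norm{\Ex[Z_\beta(\xi^+_\alpha)^\tp]}_{\rm F}^2
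\le\sum_\beta\Ex\norm{Z_\beta}^2\le\gamma^2 .
\end{equation}

\textit{Step 3} (Erasure). Put $\tilde U^\pm=\sum_\alpha K_\alpha\xi_\alpha^\pm$. Each family of innovations is jointly Gaussian, so its root innovation is independent of all its other members together. Condition both root innovations on the same value $\xi$, and apply Lemma~\ref{lem:erase} to the remaining terms with $u^0=K_{\rm root}\xi$. By~\eqref{eq:light}, $\delta\le\gamma$. Taking the $L^2$ norm in $\xi$ gives $\norm{\tilde U^+}_W\le\kappa\norm{\tilde U^-}_W+(\kappa+1)\gamma$. Together with~\eqref{eq:bessel},
\[
(\tr W\Sigma_+)^{1/2}\le\norm{U^+}_W\le\kappa\norm{U^-}_W+2(\kappa+1)\gamma\le\kappa(\tr W\Sigma_-)^{1/2}+5\kappa\gamma .
\]
Squaring gives $\tr W\Sigma_+\le\lambda\tr W\Sigma_-+50\kappa^2\gamma^2/\eps$, and the last term equals $\eps/8$. This proves~\eqref{eq:game}.

\textit{Step 4} (Minimax and sampling). By the minimax theorem, one form $\bar Q$ in the closed convex hull of $\mathcal Q$ satisfies~\eqref{eq:game} for all $\Sigma_\pm$. That is,
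\[
W-\tfrac\eps8I\preceq\bar Q\preceq\lambda W+\tfrac\eps8I .
\]
Take a finite convex combination of elements of $\mathcal Q$ within $\eps/8$ of $\bar Q$, and let $Q$ be the average of $M$ independent samples from it. The matrix Hoeffding inequality~\cite{tropp}, for independent symmetric $T\times T$ matrices of norm at most $\gamma^{-2}$, states that
\[
\Pr\big(\norm{Q-\Ex Q}\ge s\big)\le2T\exp(-Ms^2\gamma^4/32).
\]
Thus $\norm{Q-\bar Q}\le\eps/2$ for some outcome with $M\le C\kappa^4\eps^{-6}J$. The form $P'=Q+\frac\eps2I$ satisfies the required inequalities. It is local for the intersection of the $M$ refinements, whose defect is at most $k+MJN$.
\end{proof}

The \emph{cut rank} of a symmetric matrix $Q$ is the largest rank of the submatrices $(Q_{st})_{s<c\le t}$, $0<c<T$. It counts the linear functions of the past that interact with the future. The following theorem needs no Toeplitz structure.

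\begin{theorem}\label{thm:rank}
Let $T=2^J$ and $I\preceq W\preceq\Lambda I$. If a machine with $\mu\ge1$ states is $\kappa$-separating for $W$, then there is a matrix $Q$ of cut rank at most $C\kappa^6\eps^{-8}\mu J^4\log(2\Lambda)$ with
\[
W\preceq Q\preceq(1+5\eps)\kappa^2W .
\]
\end{theorem}

\begin{proof}
The form $\Lambda I$ is local for the nest $V_\beta=\Reals^\beta$, of defect zero. Starting from it, apply Lemma~\ref{lem:improve} $j=1+\lceil\log_2\Lambda\rceil$ times. The result satisfies
\[
W\preceq Q\preceq\frac{1+\eps}{1-\eps}\kappa^2W+\eps^j\Lambda I\preceq(1+5\eps)\kappa^2W,
\]
and is local for a nest of defect $k\le Cj\kappa^6\eps^{-8}\mu J^3$. Each side of a cut is a disjoint union of at most $J$ blocks. So the submatrix at the cut vanishes on a product of two subspaces of codimension at most $Jk$, and its rank is at most $2Jk$.
\end{proof}

\subsection{Return to a Time-Invariant Model}

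Averaging $Q$ along its diagonals would destroy the rank bound. We instead average $\log Q$ and keep a bound on nuclear norms. Pekarskii's theorem~\cite{pekarskii} converts that bound back into a degree. It states that if $h$ is analytic in the unit disc, continuous on its closure, and $h'$ lies in the Hardy space $H^1$, then for every $\nu\ge1$ there is a rational function $\psi$ of degree at most $\nu$ with
\begin{equation}\label{eq:pek}
\max_{|z|\le1}|h(z)-\psi(z)|\le C\norm{h'}_{H^1}/\nu .
\end{equation}

\begin{lemma}\label{lem:lti}
Let $T\ge C(1+\tau)^2\Lambda^2/\eps^2$. If $W_T\preceq Q\preceq\lambda W_T$ and $Q$ has cut rank at most $k\ge1$, then there is a real stable model $\hat G$ of order at most $C\eps^{-1}k\log^2(\lambda\Lambda/\eps)$ with $|\hat G|^2\le g\le\mathrm e^{6\eps}\lambda|\hat G|^2$ on the unit circle.
\end{lemma}

\begin{proof}
Put $M=\log Q$, $\phi=T^{-1/2}(\mathrm e^{\mathrm it\theta})_{0\le t<T}$ and $\ell(\theta)=\phi^*M\phi$.

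\textit{Step 1} (Comparison with $\log g$). Let $\mathcal F$ denote the Fej\'er mean of order $T$. By~\eqref{eq:q}, $\phi^*W_T\phi=\mathcal Fg(\theta)$. By the Cauchy--Schwarz inequality,
\[
\phi^*W_T^{-1}\phi=\max_{u\ne0}\frac{|\phi^*u|^2}{u^*W_Tu}\le\mathcal F(1/g)(\theta).
\]
Jensen's inequality gives $-\log(\phi^*Q^{-1}\phi)\le\ell\le\log(\phi^*Q\phi)$, and hence $-\log\mathcal F(1/g)\le\ell\le\log(\lambda\mathcal Fg)$. Both $g$ and $1/g$ are $\tau$-Lipschitz and at least $1/\Lambda$. Their Fej\'er means differ from them by at most $C\tau/\sqrt T$. By the choice of $T$,
\begin{equation}\label{eq:ell}
\log g-\eps\le\ell\le\log(\lambda g)+\eps .
\end{equation}

\textit{Step 2} (Bound on the derivative). Fix a cut. For $a\ge0$, block inversion shows that the submatrix of $(Q+aI)^{-1}$ at this cut has rank at most $k$. Since $I\preceq Q\preceq\lambda\Lambda I$, and subtracting a multiple of $I$ does not change the submatrix, its norm is at most $(1+a)^{-1}-(\lambda\Lambda+a)^{-1}$. The formula
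\[
M=\int_0^\infty\big((1+a)^{-1}I-(Q+aI)^{-1}\big)\,da
\]
then shows that the submatrix of $M$ at every cut has nuclear norm at most $k\log(\lambda\Lambda)$.

We have $\ell(\theta)=T^{-1}\tr M+2\operatorname{Re}h(\mathrm e^{\mathrm i\theta})$, where
\[
h(z)=\frac1T\sum_{s<t}M_{st}z^{t-s},\qquad
zh'(z)=\frac1T\sum_{c=1}^{T-1}\ \sum_{s<c\le t}M_{st}z^{t-s}.
\]
A rank-one submatrix $xy^\tp$ contributes $(\sum x_sz^{-s})(\sum y_tz^t)$ to the inner sum, and the mean modulus of this product on the circle is at most $\norm x\norm y$. The singular value decomposition therefore gives $\norm{h'}_{H^1}\le k\log(\lambda\Lambda)$.

\textit{Step 3} (Rational approximation). By~\eqref{eq:pek}, $h$ is within $\eps/2$ of a rational function $\psi$ of degree at most $C\eps^{-1}k\log(2\lambda\Lambda)$ on the closed disc. Averaging $\psi(z)$ with $\overline{\psi(\bar z)}$ makes its coefficients real and at most doubles its degree. Thus $\ell$ is within $\eps$ of a rational function $\tilde\ell$ of $\cos\theta$ of that degree.

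The values of $\tilde\ell$ lie in $[-1,1+\log(\lambda\Lambda)]$. On this interval a Taylor polynomial of degree at most $C\log(\lambda\Lambda/\eps)$ approximates the exponential within a factor $\mathrm e^{\pm\eps}$. Composing it with $\tilde\ell$ gives a positive rational function $\hat g$ of $\cos\theta$, whose degree obeys the asserted bound. By~\eqref{eq:ell}, $\mathrm e^{-3\eps}g\le\hat g\le\mathrm e^{3\eps}\lambda g$. The Fej\'er--Riesz theorem, applied to the numerator and denominator, writes $\hat g/(\mathrm e^{3\eps}\lambda)$ as $|\hat G|^2$ with $\hat G$ real, proper and stable, of order at most that degree.
\end{proof}

\subsection{Near-Optimality of the Anchored Filter}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{ass:g} hold and let $0<\eps\le1/2$. Suppose that $E_{t+T_0}\le2E_t$ for some $t$, where $T_0=\lceil((2+\tau)/\eps)^C\rceil$; every affine budget satisfies this. If a mechanism with $m$ states (Definition~\ref{def:mech}) has drift factor $\kappa$ for~\eqref{eq:dyn}, then there is a stable time-invariant model of order
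\begin{equation}\label{eq:order}
k\le C\kappa^6\eps^{-9}(m+1)\log^7\frac{2+\tau}{\eps}
\end{equation}
that satisfies~\eqref{eq:fit} with $(1+\eps)\kappa$ in place of $\kappa$. Its anchored filter~\eqref{eq:filter} has drift factor $(1+\eps)\kappa$ and always allows disengagement.
\end{theorem}

\begin{proof}
If $\kappa^2\ge\Lambda$, take $\hat G=1$. Otherwise put $\eps'=\eps/20$, and let $T=2^J\ge2$ be the least power of two allowed by Lemma~\ref{lem:lti} with $\eps'$. Since $\Lambda\le1+\pi\tau$, both $T$ and the length $T_1$ of Lemma~\ref{lem:mask} are bounded by a fixed power of $(2+\tau)/\eps$. So we may assume that $T_0\ge\lceil1/\eps'\rceil T_1$. Among $\lceil1/\eps'\rceil$ consecutive intervals of length $T_1$ starting at $t$, there is then one on which the budget grows by a factor of at most $2^{\eps'}\le1+\eps'$.

Lemma~\ref{lem:mask} gives an $\mathrm e^{3\eps'}\kappa$-separating machine with $m+1$ states. Theorem~\ref{thm:rank} gives $W_T\preceq Q\preceq\lambda W_T$ with $\lambda=\mathrm e^{11\eps'}\kappa^2$. Lemma~\ref{lem:lti} then gives a model that satisfies~\eqref{eq:fit} with factor $\mathrm e^{17\eps'/2}\kappa\le(1+\eps)\kappa$. Its order is at most
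\[
C\kappa^6\eps^{-9}(m+1)J^4\log(2\Lambda)\log^2(\lambda\Lambda/\eps').
\]
Since $\kappa^2<\Lambda$, the number $J$ and both logarithms are at most $C\log((2+\tau)/\eps)$. This proves~\eqref{eq:order}, and Proposition~\ref{prop:suff} gives the last assertion.
\end{proof}

A lower bound on the memory of any mechanism can now be read from the magnitude plot.

\begin{corollary}\label{cor:ripple}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that for some $c>0$ the values of $g$ at $0\le\theta_0<\dots<\theta_N\le\pi$ are alternately at most $c$ and greater than $(1+\eps)^2\kappa^2c$. Then $N$ is at most the right side of~\eqref{eq:order}.
\end{corollary}

\begin{proof}
At these frequencies $|\hat G|^2$ is alternately at most $c$ and greater than $c$. It therefore crosses some level slightly above $c$ at least $N$ times. A nonconstant rational function of $\cos\theta$ of degree at most $k$ does so at most $k$ times on $[0,\pi]$.
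\end{proof}

\section{Case Study: A Pilot with Reaction Delay}
\label{sec:case}

\subsection{Shared Control System Description}

Consider an idealized loop with a unit-gain plant and a pilot who reacts with gain $K\in(0,1)$ after $D$ samples:
\[
y_{p,t}=y_{h,t}+u_t+d_t,\qquad y_{h,t}=K(r_{t-D}-y_{p,t-D}).
\]
The workload signal is $y_h$, and the budget is affine. Then $G(z)=-K/(z^D+K)$, and after normalization
\[
g(\theta)=\frac{(1+K)^2}{|1+K\mathrm e^{-\mathrm iD\theta}|^2},\qquad
\Lambda=\kappa_*^2,\qquad \kappa_*=\frac{1+K}{1-K},\qquad \tau=O_K(D).
\]
By Proposition~\ref{prop:suff}, the exact model gives drift factor $1$ with $D+1$ states. The model $\hat G=1$, which only meters the energy of the assistance, gives drift factor $\kappa_*$ with one state.

\subsection{Quantitative Bounds}

The function $g$ alternates between $1$ and $\kappa_*^2$ at the frequencies $j\pi/D$, $0\le j\le D$. By Corollary~\ref{cor:ripple}, any fixed improvement on $\kappa_*$ requires $\Omega(D/\log^7D)$ states.

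This example has one time scale, and Lemma~\ref{lem:erase} removes the logarithms. Let $D$ and $n$ be powers of two, and take $T=nD$, $V_\beta=\Reals^\beta$ and $P=\Lambda I$. Let $K_\beta$ be the identity on blocks of length $D$ and zero on the others. Let $U^-$ repeat one standard Gaussian vector in all $n$ blocks, and let $U^+$ repeat it with alternating signs. As $n\to\infty$,
\[
\norm{U^-}_{W_T}^2\sim nD,\qquad \norm{U^+}_{W_T}^2\sim\kappa_*^2nD,\qquad \delta^2=(m+1)\kappa_*^2n .
\]
Lemmas~\ref{lem:mask} and~\ref{lem:erase}, with $\eps\to0$, show that every mechanism with $m$ states has
\[
\kappa\ge\kappa_*\,\frac{1-s}{1+\kappa_*s},\qquad s=\sqrt{\frac{m+1}{D}} .
\]
Thus, for fixed $K$, mechanisms with $o(D)$ states are asymptotically no better than the one-state energy meter.

For comparison, $W_T$ is here the covariance matrix of $D$ interleaved first-order autoregressions, so every nonzero $\chi_j$ equals $K$. The single-instant bound~\eqref{eq:onecut} therefore gives at most $\kappa\ge\sqrt{\kappa_*}$. For $K=0.8$ it gives $3$, whereas the true limit is $9$.

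\section{Conclusion}

For stable linear shared control with scalar assistance, a matched disturbance, a nonvanishing frequency response and a slowly growing cumulative budget, this paper showed that baseline anchoring is nearly optimal among deterministic mechanisms with continuous updates. At a fixed drift factor and accuracy, nonlinearity, time variation and measurement of the assisted state together save at most a polylogarithmic factor in the number of states. The overhead in~\eqref{eq:order} has not been optimized and is informative only for models of high order; for small models,~\eqref{eq:onecut} is the useful bound. Whether the logarithms can be removed, and whether a similar theorem holds for a purely pointwise tube, remain open.

\end{document}
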